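# Expiring opacity problems in timed automata that react to expiry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed automaton is expiring execution-time opaque if its execution time does not reveal whether a private location was entered during the last Δ time units. In this definition, the expiration date Δ belongs to the specification only. A cache, however, behaves differently once an entry has expired, so changing Δ changes the execution times themselves. We ask whether a safe date can still be found when guards may test expiry. We answer this for dense-time automata with any number of ordinary clocks and $k$ secrets sharing one positive integer date, for both weak and full opacity. For $k\le2$, the safe dates form a computable, ultimately periodic set. Deciding whether one exists is $\mathsf{NEXP}^{\mathsf{NP}}$-complete for $k=1$, $\mathsf{2NEXP}^{\mathsf{NP}}$-complete for $k=2$, and undecidable for $k\ge3$. The results for $k\le 2$ extend to ordinary execution-time opacity in parametric timed automata with one integer parameter and $k$ parametric clocks.

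## 1 Introduction

The running time of a system may disclose that it recently handled a secret. The standard example is a cache, whose content is valuable only until it expires. But a cache also acts on expiry: it evicts the entry, reloads it, or takes a slower path. A designer who sets the time-to-live therefore changes both what must be hidden and what the attacker observes. We study this choice for timed automata (TAs) [AD94].

**Context and related works.** Opacity of TAs is undecidable against an attacker who sees timestamped actions [Cas09]. It is decidable against one who sees only the execution time [ALMS22]. This *execution-time opacity* (ET-opacity) is $\mathsf{coNEXP}$-complete [DL26].

Building on the expiring secrets of [AEYM21], André, Lefaucheux and Marinho [ALM23] introduced expiring ET-opacity. They compute the dates that make a TA weakly opaque and leave the computation for full opacity open. Their automata cannot refer to the date.

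A date that occurs in guards is a timing parameter, as in parametric timed automata (PTAs) [AHV93]. The closest result is due to André, Arcile and Lefaucheux [AAL24]. They synthesize the values of one integer parameter that ensure full ET-opacity, for PTAs with *one clock in total*.

Reachability is better understood. With one integer parameter, it is $\mathsf{NEXP}$-complete for one parametric clock [BO17, BBLS15], $\mathsf{EXPSPACE}$-complete for two in discrete time [GH21], and undecidable for three [BBLS15]. With a rational parameter, it is undecidable already for one parametric clock and some ordinary clocks [Mil00]. We therefore work with integer dates.

**Contribution.** We let a TA compare the ages of $k$ secrets with a common positive integer date. For both weak and full opacity, we prove the following.

1. For $k\le2$, the set of safe dates is ultimately periodic and computable.
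2. The existence of a safe date is $\mathsf{NEXP}^{\mathsf{NP}}$-complete for $k=1$ and $\mathsf{2NEXP}^{\mathsf{NP}}$-complete for $k=2$.
3. It is undecidable for $k\ge3$. This is a routine adaptation of known encodings.

As a consequence, the synthesis result of [AAL24] extends to two parametric clocks and any number of ordinary clocks, and we obtain the exact complexity of the associated emptiness problem.

The main case is $k=2$, where the least safe date can be triply exponential. For reachability, a doubly exponential parameter value always suffices [GH21]. The difference arises because comparing the durations of *different* runs tests the date modulo primes that are too large for the automaton's finite control.

**Outline.** Section 2 collects standard tools and Section 3 defines the problems. Section 4 describes execution times as functions of the date. Sections 5 and 6 prove the upper and lower bounds. Section 7 gives consequences for TAs and PTAs, and Section 8 concludes.

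## 2 Preliminaries

We use dense-time TAs whose guards and invariants are conjunctions of constraints $x\bowtie c$, with ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $c\in\mathbb N$ in binary. A *run* leads from the initial state to a first visit of the final location. Its *duration* is the sum of its delays.

The classes $\mathsf{NEXP}^{\mathsf{NP}}$ and $\mathsf{2NEXP}^{\mathsf{NP}}$ are nondeterministic exponential and doubly exponential time with an $\mathsf{NP}$ oracle. Hardness refers to polynomial-time many-one reductions.

A *linear set* is a set $b+\mathbb Np_1+\dots+\mathbb Np_j\subseteq\mathbb Z^r$, with *base* $b$ and *periods* $p_i$. Its *norm* is the largest absolute value of a coordinate of these vectors. The first two facts below are standard; see, e.g., [KT10].

**Fact 1.** Every path in a directed multigraph with $m$ vertices has a *core*: a path of length at most $m^2$ with the same ends and the same visited vertices. Counted with multiplicity, the edges of the path are those of the core plus those of some simple cycles on the visited vertices. Conversely, any cycles through visited vertices can be inserted into the core.

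To see this, cut the path at the first visit of each vertex and remove simple cycles from each part.

**Fact 2.** Fix $r$. A linear set of norm $C$ in $\mathbb Z^r$ is a union of linear sets that each keep at most $r$ of its periods. Their bases arise by adding polynomially many (in $C$) periods to its base.

Indeed, there are at most $(2C+1)^r$ distinct periods, and any $r+1$ of them satisfy a nontrivial integer relation with coefficients bounded by $C'=r!\,C^r$. If $r+1$ multiplicities are at least $C'$, apply such a relation until one falls below $C'$. Repeat, and finally move the multiplicities below $C'$ into the base.

**Fact 3.** Let $G$ be the set of lengths accepted by an $n$-state nondeterministic unary automaton, possibly with ε-edges. For $g\ge n^2$, we have $g\in G$ iff $g+n!\in G$ [Sch70]. Non-inclusion of unary automata is in $\mathsf{NP}$ [SM73].

**Fact 4.** Integer programs with a fixed number of variables are solvable in polynomial time [Len83]. Next, let $U$ be an integer matrix with $r$ columns whose subdeterminants are bounded by $\delta$ in absolute value. If a linear objective has both a real and an integer optimum on $Uy\le c$, then every real optimum is within distance $r\delta$ of an integer optimum in the maximum norm [CGST86].

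## 3 Opacity problems for expiry-aware automata

**Definition 1.** An *expiry-aware TA with $k$ secrets* ($k$-ETA) is a TA with sets $\mathit{Priv}_1,\dots,\mathit{Priv}_k$ of non-initial locations and additional *age clocks* $y_1,\dots,y_k$. The clock $y_i$ starts at $+\infty$ and is reset exactly by the edges whose target lies in $\mathit{Priv}_i$. Age clocks occur in guards and invariants only in constraints $y_i\bowtie\Delta$.

A *date* is a positive integer $N$ substituted for Δ. A run is *secret* if it ends with $y_i\le N$ for some $i$. We write $\mathrm{Sec}(N)$ and $\mathrm{Non}(N)$ for the sets of durations of secret and non-secret runs.

**Definition 2.** A date $N$ is *weakly safe* if $\mathrm{Sec}(N)\subseteq\mathrm{Non}(N)$. It is *fully safe* if $\mathrm{Sec}(N)=\mathrm{Non}(N)$.

For $k=1$ and no constraint on $y_1$, these are the weak and full $(\le N)$-ET-opacity of [ALM23]. Statements about "safe" dates below hold for both variants.

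> **The safe date existence problem**
> INPUT: A $k$-ETA $\mathcal A$.
> PROBLEM: Decide whether $\mathcal A$ has a safe date.

> **The safe date computation problem**
> INPUT: A $k$-ETA $\mathcal A$.
> PROBLEM: Compute the set of safe dates of $\mathcal A$.

Without age constraints, $\mathrm{Sec}(N)$ grows with $N$, $\mathrm{Non}(N)$ shrinks, and their union is constant. The safe dates then form an interval. This fails in general.

**Example 1.** A server loads a secret at time 0 and chooses between two behaviours. It may poll at odd times and, at any poll with $y_1>\Delta$, reload the secret and stop. Or it may wait until $y_1=\Delta$ and stop after a clean-up lasting any odd number of time units. Then $\mathrm{Sec}(N)$ consists of the odd integers above $N$, and $\mathrm{Non}(N)=N+1+2\mathbb N$. Exactly the even dates are safe.

## 4 Execution times with one or two secrets

### 4.1 Timer automata

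A *timer automaton* is a finite automaton with $k$ timers. Given $N\ge1$, the timers take values in $\{0,\dots,N-1\}$ and are initially 0. There are three kinds of edges.

- An edge $\varepsilon$ leaves the timers unchanged.
- An edge $\mathsf{start}_i$ sets timer $i$ to 0.
- An edge $\mathsf{tick}_S$ increments all timers modulo $N$. It is enabled only if $S$ is exactly the set of timers that become 0. These timers *ring*.

Final states are non-initial and are entered only by $\mathsf{start}_1$ edges. We write $D_f(N)$ for the set of numbers of ticks of runs ending in the final state $f$.

**Lemma 1.** For a $k$-ETA, $\mathrm{Sec}(N)$ and $\mathrm{Non}(N)$ are unions of integer points and intervals $(i,i+1)$. One can build in exponential time a $k$-timer automaton with four final states whose sets $D_f(N)$ are, for every date $N$,
$$\{i\in\mathbb N: i\in\mathrm{Sec}(N)\},\qquad \{i\in\mathbb N:(i,i+1)\subseteq\mathrm{Sec}(N)\},$$
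and the two corresponding sets for $\mathrm{Non}(N)$.

*Proof.* Let $\varphi$ be an increasing bijection of $\mathbb R_{\ge0}$ with $\varphi(t+1)=\varphi(t)+1$. Applying $\varphi$ to the timestamps of a run preserves all comparisons of clocks with integers. This proves the first claim.

Add clocks $x_0,\dots,x_k$ that return to 0 on reaching 1. For $i\ge1$, also reset $x_i$ together with $y_i$. A state of the timer automaton consists of a location, a region over the ordinary clocks and the $x_i$, and a status for each secret. The status is *young*, *due*, *exact* or *expired*, and is initially expired.

Time-successor steps at which $x_0$ returns to 0 are labelled $\mathsf{tick}_S$, with one copy for each $S$. Entering $\mathit{Priv}_i$ performs $\mathsf{start}_i$ and makes secret $i$ young. Other steps are labelled ε. A young secret becomes due when its timer rings. A due secret becomes exact as soon as $x_i=0$, possibly in the same step. An exact secret becomes expired as soon as $x_i>0$.

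Suppose $\mathit{Priv}_i$ was last entered at time $t$. Timer $i$ first rings at time $\lfloor t\rfloor+N$, and $t+N$ is the first instant from then on with $x_i=0$. So the status is exact iff $y_i=N$, and expired iff $y_i>N$. Guards, invariants and secrecy can thus be read from the state, and the usual region argument matches the runs of the two automata.

A run of duration $d$ has $\lfloor d\rfloor$ ticks, and $d$ is an integer iff the run ends with $x_0=0$. A last edge $\mathsf{start}_1$ leads to the appropriate final state. ∎

### 4.2 A normal form

We identify polynomials of degree at most 2 in $\mathbb Z[X]$ with vectors of $\mathbb Z^3$. A *scheme* is a linear set $E$ of pairs $(N,F)$, where $N\in\mathbb N$ and $F$ is such a polynomial. It denotes the sets
$$E(N)=\{F(N):(N,F)\in E\}.$$
If $(0,q)$ is a period of $E$, we call $q$ a *loop* of $E$.

Fix a timer automaton with $n\ge2$ states and $k\le2$ timers. A quantity is *small* if it is bounded by $n^{O(1)}$ when $k=1$, and by $2^{n^{O(1)}}$ when $k=2$.

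**Proposition 1.** There are computable small integers $M\ge A\ge1$ with the following property. For each final state $f$ and each $N\ge M$, there is a set $\mathcal E_f(N)$ of schemes, each of norm at most $M$ and with at most five periods, such that:

- (a) $A\cdot D_f(N)=\bigcup_{E\in\mathcal E_f(N)}E(N)$;
- (b) $\mathcal E_f(N)$ depends only on $f$ and $N \bmod M!$;
- (c) $\mathcal E_f(N)$ is computable with an $\mathsf{NP}$ oracle in time polynomial in $M$ and $\log N$;
- (d) there are at most $\log M$ quadratic polynomials such that every scheme of $\mathcal E_f(N)$ with a quadratic loop has one of them as a loop.

We choose $M$ at the end, larger than all small quantities encountered. Property (c) has the same justification throughout. Each family below consists of all linear sets assembled from data of small size (cores, cycles and multiplicities), and the validity of these data can be checked in small time. In fixed dimension, only a small number of linear sets have small norm and at most five periods. One $\mathsf{NP}$ query per candidate therefore computes the family.

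Call the edges ε and $\mathsf{tick}_\emptyset$ *quiet*, and the others *events*. A run is a sequence of *stretches*, each made of a quiet path and one event. Let $G_{p,p'}$ be the set of numbers of ticks on quiet paths from $p$ to $p'$.

*Proof of Proposition 1 for $k=1$.* Take $A=1$. A stretch has $g<N$ quiet ticks. It ends with $\mathsf{start}_1$ and lasts $g$, or it has $g=N-1$, ends with a ring and lasts $N$. Call it *free* if $n^2\le g<N-n^2$.

Among the runs to $f$ with a given duration and number of stretches, take one that maximizes $\sum g^2$. Suppose it has two free stretches, with $g\le g'$. The longer contains a cycle with $b$ ticks, where $1\le b\le n$. In the shorter, two of the states reached after $0,b,\dots,nb$ ticks coincide. So a positive multiple of $b$ ticks, at most $n^2$, can be moved from the shorter stretch to the longer. This increases $\sum g^2$. Hence at most one stretch is free.

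Let $\mathcal H$ be the multigraph on the states whose edges represent the non-free stretches. Their weights are $j$ or $X-j$, with $0\le j\le n^2$. For $N\ge2n^2$, Fact 3 shows that $\mathcal H$ depends only on $N\bmod n!$. It is computed by matrix powering.

Our run consists of at most two paths of $\mathcal H$ and at most one free stretch. We build a scheme by adding the following contributions.

- By Fact 1, each path contributes $(0,F)$ to the base, where $F$ is the weight of its core. The weights of its simple cycles become loops.
- For the free stretch, Fact 1 gives $g\in a+\sum_j\mathbb Nb_j\subseteq G_{p,p'}$ with $a$ and the $b_j$ small. It contributes $(a+1,a)$ to the base, and the periods $(b_j,b_j)$.
- We always add the period $(1,0)$. Thus the only relation imposed between $g$ and $N$ is $g<N$.

The value of this scheme at $N$ contains the given duration and is included in $D_f(N)$. Fact 2 reduces the number of periods. No loop is quadratic, so (d) is trivial. ∎

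### 4.3 The case of two timers

As in [BO17, GH21], we replace the two timers by one bounded counter. Here the translation must also keep track of durations. Let $L=(n+2)!$.

**Lemma 2.** There is a set $Q$ of $s=n^{O(1)}$ states, and for each $N$ a graph $\Gamma_N$ on $Q\times\{0,\dots,N\}$, with the following properties.

- Each edge changes the *level* (the second coordinate) by at most 1 and has weight $-1$, $0$, $1$ or $X$.
- Up to translation, the edges leaving level $z$ depend only on $\min(z,L)$, $\min(N-z,L)$, and the residues of $z$ and $N$ modulo $L$.
- $D_f(N)$ is the set of values $F(N)$, where $F$ ranges over the weights of paths between two fixed vertices of level 0.

*Proof.* After an event, some timer is 0. We write the timer values as $(\mathrm I,z)$ if they are $(0,N-z)$ with $1\le z\le N$, and as $(\mathrm{II},z)$ if they are $(z,0)$ with $0\le z<N$. Runs start in $(\mathrm{II},0)$.

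Weigh each stretch by the increase of "elapsed time minus the value of timer 1". These weights add up to the duration, because runs end with $\mathsf{start}_1$. The possible stretches with $g$ quiet ticks are as follows.

| From | Condition | Event | To | Weight |
|---|---|---|---|---|
| $(\mathrm I,z)$ | $g<z$ | $\mathsf{start}_1$ | $(\mathrm I,z-g)$ | $g$ |
| $(\mathrm{II},z)$ | $g<N-z$ | $\mathsf{start}_2$ | $(\mathrm{II},z+g)$ | $0$ |
| $(\mathrm I,z)$ | $g<z$ | $\mathsf{start}_2$ | $(\mathrm{II},g)$ | $0$ |
| $(\mathrm{II},z)$ | $g<N-z$ | $\mathsf{start}_1$ | $(\mathrm I,N-g)$ | $z+g$ |
| $(\mathrm I,z)$, $z<N$ | $g=z-1$ | $\mathsf{tick}_{\{2\}}$ | $(\mathrm{II},z)$ | $0$ |
| $(\mathrm{II},z)$, $z>0$ | $g=N-z-1$ | $\mathsf{tick}_{\{1\}}$ | $(\mathrm I,z)$ | $N$ |
| $(\mathrm I,N)$ or $(\mathrm{II},0)$ | $g=N-1$ | $\mathsf{tick}_{\{1,2\}}$ | unchanged | $N$ |

Rows 1 and 2 are simulated by following the quiet path and moving one level per tick. Row 3 descends to some $z'<z$ and tests $z'\in G_{p,p'}$. Row 4 collects weight $X$, climbs to some $z'>z$ with weight $-1$ per level, and tests $N-z'\in G_{p,p'}$. The last three rows test $z-1\in G_{p,p'}$ or $N-z-1\in G_{p,p'}$ without moving.

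All remaining tests compare the level with $0$ or $N$. By Fact 3, every test has the required dependence on the level. After reaching $f$, we descend to level 0 with weight 0. ∎

Define the small numbers
$$J=s^2L,\qquad B=J+L,\qquad A=s!\,L.$$
From now on, $N$ ranges over a fixed residue class modulo $A$. Between levels $L$ and $N-L$, all the graphs $\Gamma_N$ then agree with a single graph $\Gamma$ on $Q\times\mathbb Z$, which is invariant under translation by $L$.

For $N\ge2B+2$, call a vertex *outer* if its level is at most $B$ or at least $N-B$. We identify outer vertices for different $N$ by their state and their distance to the corresponding end. The $2s$ vertices at levels $B$ and $N-B$ are the *gates*. A path between outer vertices splits into edges between outer vertices and *excursions*, which lead from a gate to a gate through non-outer vertices.

A *hill* is a factor of a path that has maximal level $t$ and that starts and ends at level $t-J$. The next proof is a variant of hill cutting [VP75]. What is cut from one hill is added to another, so the weight is preserved.

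**Lemma 3.** Every path between outer vertices can be replaced by one with the same ends and weight in which no excursion contains more than $J$ edge-disjoint hills.

*Proof.* In a hill, fix a position of maximal level $t$. For $0\le i\le s^2$, consider the nearest position at level $t-iL$ on each side of it. The resulting pairs of states coincide for some $i<j$. So the hill contains a factor $\alpha\omega\beta$ of the form
$$(u,t-jL)\xrightarrow{\alpha}(u,t-iL)\xrightarrow{\omega}(v,t-iL)\xrightarrow{\beta}(v,t-jL).$$
Here $\alpha$ and $\beta$ stay within $[t-jL,t]$, while $\omega$ stays within $[t-iL,t]$ and reaches $t$. Call $(u,v,t\bmod L)$ a *type* of the hill. There are $J$ types.

Among the paths with the given ends, length and weight, choose one whose vector of numbers of visits to the levels $N,N-1,\dots,0$ is lexicographically greatest. Suppose one of its excursions has $J+1$ edge-disjoint hills. Two of them share a type. Let their factors be $\alpha_1\omega_1\beta_1$ and $\alpha_2\omega_2\beta_2$, with maximal levels $t_1\le t_2$.

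Replace the first factor by $\omega_1$ and the second by $\alpha_2\alpha_1\omega_2\beta_1\beta_2$, translating the parts by multiples of $L$. The new levels lie in $[B,t_2+J]\subseteq[L,N-L]$. So we obtain a path of $\Gamma_N$ with the same length and weight. No visit above level $t_2$ is lost, and $\omega_2$ now rises above $t_2$. This contradicts the choice of the path. ∎

**Lemma 4.** For each pair of gates $\gamma,\gamma'$, there is a family $\mathcal X_{\gamma,\gamma'}$ of linear sets of pairs $(N,F)$, with $\deg F\le1$, such that:

1. each set has small norm and at most three periods, each with first coordinate $0$ or $A$;
2. for each element $(N,F)$ of such a set, $\Gamma_N$ has a path of weight $F$ from $\gamma$ to $\gamma'$;
3. if $\Gamma_N$ has an excursion of weight $F$ from $\gamma$ to $\gamma'$ with at most $J$ edge-disjoint hills, then $(N,F)$ lies in one of the sets.

*Proof.* The *shift* of a path is its last level minus its first. A path is *ascending* if it has no factor of shift $-J$, and *descending* if it has no factor of shift $J$. Such a path stays within distance $J$ of the interval between its end levels. So an ascending or descending path of $\Gamma$ with both ends in $[B,N-B]$ is a path of $\Gamma_N$.

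*Cutting into pieces.* Cut a hill-free path at a position of minimal level. The prefix is descending, since a rise by $J$ followed by the return to the minimum would contain a hill. Symmetrically, the suffix is ascending.

Now take an excursion as in item 3, and repeatedly cut off its shortest prefix containing a hill. This happens at most $J$ times, and each such prefix is a hill-free path plus one edge. The excursion is thus made of $m\le3J+2$ ascending or descending pieces. Let $z_0,\dots,z_m$ be the levels at the cuts.

*Describing a piece.* Ascending paths of $\Gamma$ are described by a finite graph that records the state, the level modulo $L$, and the distance (less than $J$) below the highest level so far. The shift of a cycle in this graph is the number of its steps that raise the highest level. Each such step enters one of the $sL$ vertices with distance 0. So a simple cycle has shift $0,L,\dots,$ or $sL$, and every nonzero such shift divides $A$.

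Apply Fact 1, and group copies of cycles with equal nonzero shift and equal weight into packets of shift $A$. The pair (shift, weight) of an ascending piece then lies in a linear set of small norm whose periods have shift $0$ or $A$. Every element of this set is realized by an ascending path with the same end states and the same end levels modulo $L$. The same holds for descending pieces, with $-A$ in place of $A$.

*Compressing.* Let $C$ be $A$ plus the largest absolute shift of a base of these sets. Order the numbers $B,z_0,\dots,z_m,N-B$, and suppose two consecutive values $u<u'$ differ by more than $C$. Subtract $A$ from $N$ and from every $z_i\ge u'$.

A piece whose ends lie on opposite sides of this gap has absolute shift greater than $C$. It therefore uses a period of shift $\pm A$, of the same sign as its own shift. Remove one such period from each of these pieces. Record the vector $(A,p)$, where $p$ is the total weight removed.

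Repeat until no such gap remains. Then remove all periods of shift 0, recording them as vectors $(0,p)$. The remaining $N$ and total weight are small. Take them as the base of a linear set, with the recorded vectors as periods. This set contains the original pair.

No step changes the relative order of $B,z_0,\dots,z_m,N-B$. Reversing a step adds $A$ to an upper part of this order, and so preserves it. Steps can thus be reversed any number of times, in any order, and all cuts stay in $[B,N-B]$. This gives item 2. Fact 2 reduces the number of periods to three. ∎

*Proof of Proposition 1 for $k=2$.* Fix a small $N_*\ge2B+2$ in our residue class that exceeds the first coordinate of every base in Lemma 4, and let $N\ge N_*$. By Lemmas 2–4, each duration is obtained from edges between outer vertices and *uses* of sets $Y\in\mathcal X_{\gamma,\gamma'}$. We regard sets attached to different pairs of gates as distinct.

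Let $Y$ have base $(N_Y,F_Y)$, and let $(A,p_1),\dots,(A,p_r)$ be its periods with nonzero first coordinate, where $r\le3$. Each use takes exactly $h_Y=(N-N_Y)/A\ge1$ of them. Call a use *pure* if it takes $h_Y$ copies of one $(A,p_i)$ and no other period. Its value at $N$ is then that of the polynomial
$$F_Y+\frac{X-N_Y}{A}\,p_i.\tag{1}$$

All uses of $Y$ have the same ends, so periods can be redistributed among them. Divide the total multiplicity of each $(A,p_i)$ by $h_Y$. The quotients give pure uses, and the remainders fill at most $r-1\le2$ uses. We can therefore keep one or two *exceptional* uses of $Y$, which also receive all periods $(0,p)$, and make the other uses pure.

Let $\mathcal H$ be the multigraph on the outer vertices that has their edges from $\Gamma_N$, and an edge of weight (1) for each $Y$ and $i$. It has small size and does not depend on $N$. Our path now consists of a small number of exceptional uses, separated by paths of $\mathcal H$.

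From each exceptional use of a set $Y$, set aside $(N_*-N_Y)/A$ periods $(A,p_i)$. Every exceptional use then has exactly $(N-N_*)/A$ such periods left. Group these into *bundles*, each containing one period from every exceptional use. Define a scheme as follows.

- Its base is $(N_*,F)$. Here $F$ sums the weights of the cores of the paths in $\mathcal H$, the polynomials $F_Y$ of the exceptional uses, and the weights set aside.
- Its loops are the weights of the simple cycles on the vertices of these cores, and the polynomials $p$ from periods $(0,p)$ of the sets used.
- For each bundle of total weight $p$, it has the period $(A,p)$. If there is no exceptional use, it has the period $(A,0)$.

This scheme has small norm and yields the given duration at $N$. Conversely, an element $(N',F')$ uses $(N'-N_*)/A$ bundles, so it gives each exceptional use an element with first coordinate $N'$. Hence $F'(N')$ is the value of a path of $\Gamma_{N'}$, and this path visits all vertices of the cores. Multiply all polynomials by $A$ to clear denominators, and apply Fact 2 in dimension 4. This gives (a), (b) and (c).

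For (d), consider each gate $\gamma$ that lies on a simple cycle of $\mathcal H$ with quadratic weight. Let $q_\gamma$ be $A$ times the lexicographically least such weight, which can be found with the oracle. A quadratic loop of a scheme comes from a cycle that uses an edge (1). This cycle passes through a gate $\gamma$ of a core. We may therefore add $(0,q_\gamma)$ as a fifth period, and (a) still holds. There are at most $2s\le\log M$ polynomials $q_\gamma$. ∎

## 5 Synthesis of expiration dates

Ultimate periodicity of the safe dates follows from Proposition 1 and general results on one-parametric Presburger arithmetic [BGW17, MS25]. To obtain sharp bounds we argue directly. We use base-$N$ expansions as in [BGW17], and eliminate blocks of variables as in [Wei90].

Call a subset of $\mathbb N^r$ *$(C,P)$-simple* if it is a Boolean combination, of any size, of congruences $x_i\equiv c\pmod P$ and of integer inequalities $a\cdot x\le c$ with $\|a\|_\infty\le C$ and $|c|\le P$. A $(C,P)$-simple subset of $\mathbb N$ has period $P$ beyond $P$.

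**Lemma 5.** Every coordinate projection of a $(C,P)$-simple subset of $\mathbb N^r$ is $(C',P\cdot C'!)$-simple, where $C'=(2rC)^{O(r)}$ depends only on $r$ and $C$.

*Proof.* Pass to disjunctive normal form and fix all residues modulo $P$. We must express that a system $Uy\le c-U'x$, which includes $y\ge0$, has a solution $y\equiv y_0\pmod P$.

Let $\delta=r!\,C^r$. Substitute $y=y_0+Py'$ and minimize $\sum y_i$. By Fact 4, if there is a solution, there is one within distance $r\delta P$ of a vertex of the polyhedron. It therefore has the form
$$y=\frac{\operatorname{adj}(V)\,(c-U'x)_V+u}{\det V}.$$
Here $V$ is an invertible square matrix formed by rows of $U$, the subscript selects these rows, and $u$ is an integer vector with $\|u\|_\infty\le r\delta^2P$.

Take the disjunction over $V$ and $u$. Whether this $y$ is integral and congruent to $y_0$ depends only on $x$ modulo $P\det V$. That it satisfies the system is expressed by inequalities in $x$ with coefficients bounded by $C'$ and constants bounded by $C'P$. ∎

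**Theorem 1.** Let $k\le2$. From a $k$-ETA one can compute an integer $P$ such that a date $N>P$ is safe iff $N+P$ is safe. It is at most doubly exponential for $k=1$ and triply exponential for $k=2$. In particular, the safe date computation problem is solvable.

*Proof.* Apply Lemma 1 and Proposition 1. Let $N\ge64M^2$ range over a fixed class modulo $M!$, and let $\mathcal E$ be the union of the four sets of schemes. The *profile* of $d\in\mathbb N$ is $\{E\in\mathcal E:d\in E(N)\}$. Whether $N$ is safe depends only on which profiles occur.

*Step 1: each scheme is periodic beyond $N^5$.* A nonzero polynomial $q$ of degree at most 2 and norm at most $M$ satisfies $0<|q(N)|\le3MN^2$, and $q(N)$ has the sign of its leading coefficient. Since $E(N)\subseteq\mathbb N$, a scheme with a negative loop has $E(N)=\emptyset$ for all our $N$. We discard these schemes, and we ignore zero loops.

Periods with positive first coordinate are used at most $N$ times in total. Together with the base, they contribute at most $6MN^3$ in absolute value. So a scheme without loops has no value $d\ge N^5$. If $q$ is a loop of $E$, then
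$$d\in E(N)\iff d+q(N)\in E(N)\qquad\text{for all }d\ge N^5.\tag{2}$$
For the direction from right to left, trade $q(N)$ copies of any other loop $q'$ for $q'(N)$ copies of $q$, as long as possible. The terms other than $q$ then total at most $6MN^3+36M^2N^4<N^5$. So $q$ is used, and one copy can be removed.

*Step 2: separating the periods.* For each scheme with loops, choose a loop $q_E$. If the scheme has a quadratic loop, choose one provided by (d). Let $G_0$ be the product of the distinct quadratic $q_E$. It has degree at most $8\log M$ and coefficients bounded by $M^{O(\log M)}$.

Let $G_1,G_2,\dots$ be the primitive linear polynomials with positive leading coefficient that divide some $q_E$ but not $G_0$. Each $q_E$ divides $cG_j$ in $\mathbb Z[X]$ for some $j$ and some $1\le c\le M$. Put $E$ in *group $j$* for one such $j$. Schemes without loops go in group 0.

The $G_j$ are pairwise coprime, so their resultants are nonzero integers bounded by $M^{O(\log M)}$. Let $\Lambda$ be the factorial of a bound of this form that also exceeds $M$ and the sum of the absolute coefficients of each $G_j$. By (2), membership in the schemes of group $j$ has period $\Lambda G_j(N)$ from $N^5$ on. For $i\ne j$, the number $\gcd(G_i(N),G_j(N))$ divides the resultant, so
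$$\gcd\big(\Lambda G_i(N),\Lambda G_j(N)\big)\ \text{divides}\ \Lambda^2.$$

By the Chinese remainder theorem, a profile occurs at some $d\ge N^5$ iff there is a residue $\sigma$ modulo $\Lambda^2$ such that, for every $j$, its restriction to group $j$ occurs at some $d_j\ge N^5$ with $d_j\equiv\sigma$. We can take $d_j<N^5+\Lambda^2G_j(N)$. For $N\ge\Lambda^3$, this gives $d_j<N^e$, where $e=\lceil8\log M\rceil+6$.

The set of profiles is thus determined by the truth values of the statements

- (i) some $d<N^5$ has a given profile;
- (ii) some $d\in[N^5,N^e)$ with $d\equiv\sigma\pmod{\Lambda^2}$ has a given profile on group $j$.

*Step 3: expanding in base $N$.* Write $d<N^e$ with $e$ digits. The condition $d\in E(N)$ consists of two equations, one for $N$ and one for $d$, in at most five multiplicities. By Step 1 these multiplicities are below $N^{e+1}$, so we expand them too.

Each equation becomes $\sum_j h_jN^j=0$. Here each $h_j$ is an affine form in a bounded number of digits, with coefficients $O(M)$. The equation holds iff there are integer carries $c_j$, the first and last being zero, with $h_j+c_j=c_{j+1}N$. Since $|h_j|=O(MN)$, the carries are $O(M)$. For each choice of carries, these equations are linear in $N$ and the digits.

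So $d\in E(N)$, for $N\ge\Lambda^3$ in our class, is the projection of an $(O(M),\Lambda^3)$-simple condition on $O(\log M)$ variables. By Lemma 5, it is a $(C_1,\Lambda^3C_1!)$-simple condition on $N$ and the digits of $d$, with $C_1=M^{O(\log M)}$. So are the conditions $d<N^5$ and $d\equiv\sigma$, and all Boolean combinations of these.

Apply Lemma 5 again to eliminate the digits of $d$. All statements (i) and (ii) become $(C_2,P)$-simple conditions on $N$, where
$$C_2=M^{O(\log^2M)},\qquad P=\Lambda^3\,C_1!\,C_2!.$$
The number $P$ depends only on $M$ and is a multiple of $M!$. Finally, $\log P=M^{O(\log^2M)}$ is exponential in the size of the input for $k=1$, and doubly exponential for $k=2$.

To compute the set of safe dates, test each $N\le2P$ by Lemma 1 and Fact 3. ∎

**Theorem 2.** The safe date existence problem is in $\mathsf{NEXP}^{\mathsf{NP}}$ for $k=1$ and in $\mathsf{2NEXP}^{\mathsf{NP}}$ for $k=2$.

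*Proof.* Guess $N\le2P$ in binary. If $N<64M^2$, build the unary automaton of configurations, which has $nN^k$ states, and decide the inclusions with the oracle (Fact 3).

Otherwise, compute the schemes by (c). By (2), every profile that occurs does so at some $d\le N^5+\prod_Eq_E(N)$. This bound has bit length polynomial in $M$ and $\log N$. The test $d\in E(N)$ is an integer program with at most five variables, so it takes polynomial time by Fact 4. One more oracle query therefore decides whether some $d$ violates safety. The total time is polynomial in $M$ and $\log P$. ∎

## 6 Hardness and undecidability

### 6.1 Two tools

A *program* with $k$ timers is a Boolean circuit evaluated at every tick. It reads a memory of fixed length, the set of ringing timers, and some guessed bits. It outputs the new memory and the set of timers to start. It may also block, or accept in one of two modes, U and V. Let $U(N)$ and $V(N)$ be the sets of times at which it can accept in each mode.

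**Lemma 6.** From a program with $k$ timers, one can build in polynomial time a $k$-ETA for which a date $N$ is weakly safe iff it is fully safe iff $U(N)\subseteq V(N)$.

*Proof.* The automaton visits every $\mathit{Priv}_i$ at time 0. At each later integer instant, it evaluates the circuit in zero time. An auxiliary clock enforces this schedule.

Each wire has a clock, which is reset iff the wire is true. Later edges read the wire by comparing this clock with 0. Each memory bit also has a clock, which is reset at the end of the evaluation iff the new bit is 1. At the next instant, the bit is 1 iff this clock equals 1. (We take the initial memory to be all ones.) A ring of timer $i$ is read from $y_i=\Delta$. The automaton passes through $\mathit{Priv}_i$ whenever timer $i$ rings or is started.

On acceptance, it visits every $\mathit{Priv}_i$, waits until $y_1=\Delta$, and waits one more time unit. In either mode, it may then end immediately after a last visit to $\mathit{Priv}_1$. In mode V, it may also end without this visit. Hence
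$$\mathrm{Sec}(N)=\big(U(N)\cup V(N)\big)+N+1,\qquad\mathrm{Non}(N)=V(N)+N+1.\qquad∎$$

Fix a language $\mathcal L$ in $\mathsf{NEXP}^{\mathsf{NP}}$ or in $\mathsf{2NEXP}^{\mathsf{NP}}$, and an input $w$. By padding the equality $\mathsf{NP}^{\mathsf{NP}}=\Sigma_2^p$, there is a polynomial-time predicate $\psi$ such that
$$w\in\mathcal L\iff\exists\xi\in\{0,1\}^{2^\lambda}\ \forall\eta\in\{0,1\}^{2^\lambda}\ \psi(w,\xi,\eta).$$
Here $\lambda$ is polynomial in $|w|$ for the first class and exponential for the second. We may assume that $\lambda$ exceeds $|w|$ and any given constant. Let $K=4^\lambda$, and let $\Pi$ be the product of the odd primes below $K$. There are at least $2^\lambda$ such primes. Say that $t$ *fits* $R$ if $tR\bmod p\in\{0,1\}$ for each of these primes $p$.

The next lemma encodes assignments by residues, as in [SM73]. It uses primes between consecutive cubes, as in [Haa14].

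**Lemma 7.** The natural numbers can be divided into *good* and *bad* ones so that:

1. the bad numbers are the union of the progressions $r+q\mathbb N$ for $(q,r)$ in a set $\mathcal F$, where $0\le r<q\le2^{O(\lambda)}$ and $\mathcal F$ is recognized in nondeterministic time polynomial in $\lambda$;
2. every good number is at least $K^{2K}$;
3. if $w\notin\mathcal L$, then for every $R$ some good number fits $R$;
4. if $w\in\mathcal L$, there is $\theta$ such that no good number fits any $R\equiv\theta\pmod\Pi$.

*Proof.* Consider a machine that reads $K$ bits $x_0,\dots,x_{K-1}$ and extracts $\xi$ from the positions given by the first $2^\lambda$ odd primes. It then guesses $\eta$, and accepts if $\psi(w,\xi,\eta)$ fails. Its Cook–Levin formula has $2^{O(\lambda)}$ variables. Its clauses have bounded width and are recognizable in time polynomial in $\lambda$. Add $2K$ new variables, each forced to be true by a unit clause.

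Number the variables by integers $v$ between $K$ and $2^{O(\lambda)}$. The *block* of $v$ is the set of primes in $[v^3,(v+1)^3)$. It is nonempty for all sufficiently large $v$ [Ing37]. Call $t$ good if the following hold.

- In each block, either all primes divide $t$ or none does. The variable is true in the first case.
- This assignment satisfies the formula.
- For each odd prime $p<K$, we have $p\nmid t$, and $t\equiv1\pmod p$ iff $x_p$ is true.

Any violation is certified by the residue of $t$ modulo a product of a bounded number of primes. This gives item 1. A good number is positive and has at least $2K$ prime factors above $K$, which gives item 2.

For item 3, choose $\theta$ with $\theta R\equiv1\pmod p$ if $p\nmid R$, and $\theta\equiv1\pmod p$ otherwise. As $w\notin\mathcal L$, the formula has a satisfying assignment in which $x_p$ is true iff $\theta\equiv1\pmod p$. The Chinese remainder theorem yields a good $t\equiv\theta\pmod\Pi$, and this $t$ fits $R$.

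For item 4, take a witness $\xi$. Choose $\theta\equiv\pm1$ modulo each odd prime below $K$, so that the residues $+1$ mark the ones of $\xi$. A good $t$ that fits some $R\equiv\theta$ satisfies $t\equiv\theta\pmod\Pi$. Its assignment would then provide an $\eta$ refuting $\xi$. ∎

### 6.2 One secret

**Theorem 3.** The safe date existence problem for 1-ETAs is $\mathsf{NEXP}^{\mathsf{NP}}$-complete.

*Proof.* Membership is Theorem 2. For hardness, $\lambda$ is polynomial, so a program can guess and verify a pair of $\mathcal F$ or a prime below $K$. Let $t$ count the ticks after the first ring. At the first tick, the program chooses one of three behaviours.

- It accepts in mode U at any $t\ge0$.
- It guesses $(q,r)\in\mathcal F$, and may accept in mode V when $t\equiv r\pmod q$.
- It guesses an odd prime $p<K$ and computes $N\bmod p$ while waiting for the first ring. It may then accept in mode V when $tN\bmod p\notin\{0,1\}$.

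So $U(N)\subseteq V(N)$ iff no good number fits $N$. Lemmas 6 and 7 conclude the proof. ∎

### 6.3 Two secrets

Now $\lambda$ is exponential, and the primes of Lemma 7 no longer fit in the memory. Following [GH21], we store a large number in the offset between two timers and read it through its residues. We use the theorem of [CDL01]: the binary expansion of $z<2^m$ is computable in logarithmic space from the residues of $z$ modulo the first $m$ primes. The further step is to test $tR$ modulo a large prime without computing that residue in any run.

**Theorem 4.** The safe date existence problem for 2-ETAs is $\mathsf{2NEXP}^{\mathsf{NP}}$-complete.

*Proof.* Membership is Theorem 2. For hardness, we build a program for Lemma 6.

*A counter.* The program starts timer 1 one tick after each of its rings. This divides time into *rounds* of length $N+1$. The counter has value $z$ in a round if timer 2 rings $z+1$ ticks into that round. In a preliminary round, timer 2 is started at time 2, which sets $z=0$.

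Starting timer 2 zero, one or two ticks after its ring changes $z$ by $-1$, $0$ or $+1$. In a *slow* round, both starts are delayed by one more tick. A slow round lasts $N+2$ and has the same effect on $z$.

The program *fails* if timer 1 rings before time 4, or fewer than three ticks after timer 2. It thus fails exactly when $N<4$ or the counter exceeds $N-4$. Until then, the operations above work as described.

*Reading the counter.* Let $m$ be a sufficiently large polynomial in $\lambda$. The counter stays in $[0,2^m)$. In one round, the program can compute $z$ modulo any of the first $m$ primes by counting ticks.

By [CDL01], it can therefore evaluate any fixed logarithmic-space predicates of $w$ and the $m$ bits of $z$. It simulates one machine step per round and recomputes residues on demand. This takes $m^{O(1)}$ rounds and $O(\log m)$ bits of memory, which is polynomial in $|w|$.

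A *move* consists of exactly $c$ rounds, where $c=m^{O(1)}$ is a power of two. During a move, the program evaluates the predicates needed below and changes $z$ by $\pm1$. A complete run goes from $z=0$ to $z=2^m-1$, makes one last move without changing $z$, and accepts. With $t$ downward moves and $u$ slow rounds, its duration is
$$T+tR+u,\qquad\text{where } R=2c(N+1)\text{ and } T=(N+1)(1+c2^m).$$

*The three behaviours.* Split the bits of $z$ into a high part $a$ and a low part $j$. The low part is long enough to hold $K$ and every $q$ from $\mathcal F$. Call $a$ *valid* if it encodes one of the following, together with an accepting computation that certifies it:

- a pair $(q,r)\in\mathcal F$;
- a pair $(p,b)$ with $p$ prime and $2\le b<p<K$.

Validity, and comparisons of $j$ with 0 and with the components of the pair, take logarithmic space. A *trip of depth $i$* goes from $(a,0)$ up to $(a,i)$ and back, and so has $i$ downward moves. The program chooses one of three behaviours.

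- **U.** It makes any number of downward moves, for instance by oscillating between 0 and 1, and has no slow round. It also accepts in mode U upon failure.
- **V1.** It climbs to some $(a,0)$ with a valid $(q,r)$. It makes one trip of depth $r$ and any number of trips of depth $q$, and then climbs to the end. It has no slow round.
- **V2.** It climbs to some $(a,0)$ with a valid $(p,b)$. It makes one or more trips of depth $p$, and then climbs to the end. The first trip has one slow round in each of its last $b$ downward moves. Each later trip has either no slow round or one in every downward move.

Behaviours V1 and V2 accept in mode V, and block upon failure.

If $N<2^m+3$, no run is complete. Then $V(N)=\emptyset\ne U(N)$, and $N$ is unsafe. If $N\ge2^m+3$, no run fails, and the three sets of acceptance times are
$$T+R\,\mathbb N,\qquad T+\{tR:t\text{ bad}\},\qquad \bigcup_{(p,b)}\big(T+W_{p,b}\big),$$
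where
$$W_{p,b}=b+pR+p\big(R\,\mathbb N+(R+1)\mathbb N\big).$$
Every element of $W_{p,b}$ is congruent to $b$ modulo $p$. Moreover, $R\,\mathbb N+(R+1)\mathbb N$ contains all integers from $R(R-1)$ on. So $W_{p,b}$ contains every $x\equiv b\pmod p$ with $x\ge b+pR^2$.

*Correctness.* Suppose $w\notin\mathcal L$ and $N\ge2^m+3$. Take a good $t$ that fits $R$. Then $T+tR\in U(N)$. This time is not produced by V1, as $t$ is good, nor by V2, as $t$ fits $R$. So no date is safe.

Suppose $w\in\mathcal L$, and take $\theta$ from Lemma 7. Since $2c$ is coprime to $\Pi$, there is $N\in[2^m+3,\,2^m+3+\Pi)$ with $R\equiv\theta\pmod\Pi$. We have $\Pi\le K^K$, and $m$ and $c$ are polynomial in $\lambda$. Hence $2KR\le K^{2K}$.

Consider any $T+tR\in U(N)$. If $t$ is bad, V1 produces it. If $t$ is good, it does not fit $R$, so $tR\equiv b\pmod p$ for some valid pair $(p,b)$. Also $t\ge K^{2K}\ge2KR$, which gives $tR\ge b+pR^2$. So V2 produces it, and $N$ is safe. ∎

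**Remark 1.** The number of exponentials in Theorem 1 is optimal. Choose $\psi$ so that the only witness is $\xi=01\cdots1$, and let $R=N$ in the case of Theorem 3. In the proof of Lemma 7(3), the nonzero residue of $\theta$ may be chosen freely whenever $p\mid R$. So a safe date must give $R\not\equiv1\pmod 3$, and $R\equiv1$ modulo each of the next $2^\lambda-1$ primes. Hence $R>2^{2^\lambda-1}$. The least safe date is then doubly exponential for $k=1$ and triply exponential for $k=2$.

### 6.4 Three secrets

**Theorem 5.** The safe date existence problem is undecidable for $k$-ETAs with $k\ge3$.

*Proof.* As in [AHV93, BBLS15], three timers hold two counters. We treat timers 2 and 3 like timer 2 in Theorem 4, without slow rounds. The program simulates a deterministic two-counter machine. It accepts in mode U upon failure and never accepts otherwise. By Lemma 6, a safe date exists iff the counters stay bounded. Boundedness is undecidable, since a two-counter machine can simulate a given machine while also counting its steps. ∎

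## 7 Consequences for TAs and PTAs

In ordinary ET-opacity, a run is secret if it has ever visited the private location.

**Corollary 1.** Consider dense-time PTAs with one parameter $p\in\mathbb N$, any number of ordinary clocks, and $k\le2$ clocks that may be compared with terms $\alpha p+\beta$, where $\alpha,\beta\in\mathbb Z$. The values ensuring weak (resp. full) ET-opacity form a computable ultimately periodic set. Its non-emptiness is $\mathsf{NEXP}^{\mathsf{NP}}$-complete for $k=1$ and $\mathsf{2NEXP}^{\mathsf{NP}}$-complete for $k=2$.

*Proof.* Let $c$ be the largest $|\beta|$. Each value $p\le c$ gives a TA of polynomial size and is checked separately. For $p=N+c$ with $N\ge1$, every non-constant term is either negative or of the form $\alpha N+\beta'$ with $\alpha\ge1$ and $\beta'\ge0$.

In Lemma 1, give each parametric clock a timer, an ordinary copy for comparisons with constants, and one status per such term. The status is young initially and after each reset. It becomes due $\beta'$ ticks after the $\alpha$-th ring. One more bit records a visit to the private location. The timer automaton is still of exponential size, so Sections 4 and 5 apply.

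For hardness, regard the age clocks in Lemma 6 as parametric clocks, and make only the optional last visit private. To exclude $p=0$, add a private run of duration 0 guarded by $y_1=p$. ∎

We also obtain the computation left open in [ALM23].

**Corollary 2.** For a TA, the set of $\Delta\in\mathbb R_{\ge0}\cup\{+\infty\}$ for which it is fully $(\le\Delta)$-ET-opaque is computable.

*Proof.* By the proof of [ALM23, Theorem 5], a finite non-integer Δ behaves like $\lfloor\Delta\rfloor+\frac12$. Double all constants and apply Theorem 1. The values $0$ and $+\infty$ are decided by [ALM23, Theorem 2]. ∎

## 8 Conclusion and perspectives

**Conclusion.** Once a system reacts to expiry, its safe dates need not form an interval. With one or two secrets and a common integer date, they can still be computed exactly. The second secret costs one exponential, and a third makes the problem undecidable.

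**Summary.** The table applies to both weak and full opacity. Its last column recalls the known results for PTAs with one integer parameter and $k$ parametric clocks.

| $k$ | Existence of a safe date | Computation | Reachability (earlier work) |
|---|---|---|---|
| 1 | $\mathsf{NEXP}^{\mathsf{NP}}$-complete (Thm. 3) | solvable (Thm. 1) | $\mathsf{NEXP}$-complete |
| 2 | $\mathsf{2NEXP}^{\mathsf{NP}}$-complete (Thm. 4) | solvable (Thm. 1) | $\mathsf{EXPSPACE}$-complete (discrete time) |
| $\ge3$ | undecidable (Thm. 5) | unsolvable | undecidable |

**Perspectives.** Our hardness proofs use an unbounded number of ordinary clocks, and we do not know the complexity when this number is fixed. They also refresh the secrets arbitrarily often. It would be useful to know how much a bound on the number of refreshes lowers the complexity.
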